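\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\title{Langevin Differential Inclusions with Noise\\ Tangent to the Exceptional Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Langevin differential inclusions model noisy training and sampling with nonsmooth tame
losses. With momentum, the noise enters the velocity while the subgradient jumps in the
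position, so the noise is tangent to the exceptional set of the drift. Known criteria for
strong solvability from a given point need either transversal noise or a force that is
continuous in the position. We show that tameness makes both unnecessary. Every smooth
diffusion satisfying H\"ormander's condition, perturbed along its noise directions by a
locally bounded tame drift, has a unique strong solution from every initial point, up to
explosion. For the underdamped Langevin inclusion we also prove path-by-path uniqueness, and
convergence of the subgradient Euler scheme with order one in probability from generic
initial positions. Stratifiability cannot replace tameness: for every $\alpha<1/2$ there is
a $C^{1,\alpha}$ potential on the plane, smooth except at one point, whose underdamped
Langevin equation has no strong solution.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the underdamped Langevin differential inclusion
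\begin{equation}\label{eq:kin}
\de q_t=p_t\,\de t,\qquad
\de p_t\in-\bigl(\gamma p_t+F(q_t)\bigr)\de t+\sqrt{2\sigma}\,\de B_t,
\end{equation}
where $\gamma\ge0$, $\sigma>0$ and $F:\R^n\rightrightarrows\R^n$. The case we have in mind is
the Clarke subdifferential of a tame loss $f$, or the conservative field that automatic
differentiation computes for it \cite{BP}. Then \eqref{eq:kin} is the continuous-time model
of momentum-based samplers \cite{CFG} applied, for instance, to a ReLU network.

Difonzo, Kungurtsev and Mare\v cek \cite{DKM} study the overdamped inclusion
$\de X_t\in-F(X_t)\de t+\sqrt{2\sigma}\,\de B_t$. They confine the irregularity of $F$ to an
exceptional set $\Theta$, and obtain strong solutions from a theorem that requires the noise
to be transversal to $\Theta$. In \eqref{eq:kin} the exceptional set is $\Theta\times\R^n$,
and the noise is tangent to it everywhere. Does a tame potential still give a strong
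solution? And does it matter that the potential is tame, and not merely stratifiable? We
answer both questions affirmatively, the first for the more general inclusion
\begin{equation}\label{eq:sdi}
\de X_t\in\bigl(V_0(t,X_t)+\Sigma(t,X_t)\,U(t,X_t)\bigr)\de t+\Sigma(t,X_t)\circ\de B_t ,
\end{equation}
with smooth $V_0$ and $\Sigma$ and a tame set-valued map $U$.

The paper proceeds as follows. In Section~\ref{sec:tame} we bound the mean oscillation of a
tame map, uniformly under arbitrarily anisotropic rescalings. In Section~\ref{sec:exist} we
prove the main result, Theorem~\ref{thm:main}: under H\"ormander's condition,
\eqref{eq:sdi} has a unique strong solution from every point. The exceptional set may have
corners, cusps and crossings, and may be tangent to the noise. For analytic coefficients and
single-valued $U$, even the bracket condition can be removed. Section~\ref{sec:kin} treats
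\eqref{eq:kin}. There we prove path-by-path uniqueness for tame potentials, and construct a
stratifiable potential with no strong solution (Theorem~\ref{thm:counter}).
Section~\ref{sec:num} gives the order of the Euler scheme, and Section~\ref{sec:conc}
discusses the results and their limits.

\subsection{Related Work}

For nondegenerate additive noise, a bounded measurable drift gives a unique strong solution
\cite{Ver}, and uniqueness even holds path by path \cite{Davie}. For degenerate noise, three
lines of work are close to ours.

The first allows jumps across a smooth interface. Leobacher and Sz\"olgyenyi \cite{LS}, whose
theorem is used in \cite{DKM}, treat piecewise Lipschitz drifts whose exceptional set is a
smooth hypersurface of positive reach, with unit normal $\nu$ satisfying
$|\Sigma^\top\nu|\ge c>0$. Their drift may jump in any direction. Ours jumps only along the
noise, but we allow singular interfaces and $\Sigma^\top\nu\equiv0$.

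The second uses hypoelliptic smoothing. For kinetic equations, strong well-posedness was
proved for drifts with H\"older exponent above $2/3$ in the position \cite{CdR}, and under
comparable Sobolev conditions \cite{FFPV,Zhang}; see \cite{CHM} for longer chains. A recent
preprint \cite{Half} lowers the exponent to $1/2$. All these conditions make a
position-dependent force continuous. Theorem~\ref{thm:main} needs no continuity and no chain
structure. Theorem~\ref{thm:counter} shows that in the H\"older scale $1/2$ cannot be lowered,
even for autonomous gradient forces. A related uniqueness result, for the sign drift with
fractional noise of Hurst index above $1/2$, is \cite{SM}.

The third averages over initial data. Bouchut \cite{Bou} treats the Vlasov equation with a
force of bounded variation. Champagnat and Jabin \cite{CJ} treat degenerate equations with
Sobolev coefficients, given bounds on the density of the solution. These results do not cover
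a prescribed starting point on a discontinuity.

Several of our ingredients are borrowed. The tube estimate is classical \cite{YC}, and
combining bounded variation with a density bound is in the spirit of Avikainen \cite{Avi}.
Measuring position and velocity on different scales goes back to \cite{Bou}. The dyadic count
in Section~\ref{sec:num} is a variant of the logarithmic estimate of \cite{CDL}. The
counterexample combines an infinite cascade at time zero, as in Tsirelson's equation
\cite{Tsi}, with stochastic acceleration \cite{KP}. Random multiscale drifts and central limit
scaling were used to break pathwise uniqueness for first-order equations by Hess-Childs and
Rowan \cite{HR}.

\section{Tame maps, the exceptional set and mean oscillation}\label{sec:tame}

We fix an o-minimal structure on the real field, and use \emph{tame} and \emph{definable}
interchangeably. We need the following facts \cite{vdD}. A definable set with empty interior
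is Lebesgue null, and so is its closure. The boundary of a definable set is null. A definable
function is $C^1$ off a closed definable null set. The members of a definable family have a
uniformly bounded number of connected components.

\begin{definition}\label{def:adm}
A locally bounded map $U:\R^d\rightrightarrows\R^m$ with nonempty values is \emph{admissible}
if it is single-valued off a closed definable null set $\Theta$, its \emph{exceptional set},
and one of the following holds:
\begin{enumerate}
\item[(a)] $U$ is definable;
\item[(b)] $U$ is locally Lipschitz on $\R^d\setminus\Theta$, with local Lipschitz constants
that are bounded on bounded subsets of $\R^d$.
\end{enumerate}
\end{definition}

\begin{definition}[Conservative fields, cf.\ \cite{BP}]
A locally bounded map $F:\R^n\rightrightarrows\R^n$ with closed graph and nonempty values is a
\emph{conservative field} for a locally Lipschitz function $f$ if, along every absolutely
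continuous curve $x$ and for almost every $t$,
$\frac{\de}{\de t}f(x_t)=\langle v,\dot x_t\rangle$ for all $v\in F(x_t)$.
\end{definition}

A conservative field equals $\{\nabla f\}$ almost everywhere \cite[Theorem 1]{BP}, so a
definable one is admissible. The Clarke subdifferential of a definable locally Lipschitz
function is such a field.

With $B(z,\rho)$ denoting the open ball, we write
\[
\osc U(z,\rho):=\diam\bigcup_{z'\in B(z,\rho)}U(z').
\]
This is lower semicontinuous in $z$. We include a proof of the following classical estimate.

\begin{lemma}[cf.\ \cite{YC}]\label{lem:tube}
Let $(S_a)$ be a definable family of null subsets of $\R^d$. There is $C$ such that, for all
$a$ and $\rho\in(0,1]$, the set $\{z\in[-1,1]^d:B(z,\rho)\cap S_a\ne\emptyset\}$ has volume at
most $C\rho$.
\end{lemma}

\begin{proof}
Take a cubical grid of mesh $\rho$, translated so that no vertex lies in $S_a$. It suffices to
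show that $O(\rho^{1-d})$ closed cubes meet $S_a\cap[-2,2]^d$. In such a cube, choose a face
$G$ of least dimension $k$ that meets $S_a$, the cube itself being allowed. Then $k\ge1$, and
the relative boundary of $G$ misses $S_a$. Hence the relative interior of $G$ contains a whole
component of $S_a\cap\operatorname{aff}G$. There are $O(\rho^{k-d})$ possible planes
$\operatorname{aff}G$. Each carries a bounded number of components, and each component is
obtained from at most $2^d$ cubes.
\end{proof}

\begin{theorem}\label{thm:osc}
Let $U$ be admissible. Let $(\Psi_a)$ be a definable family of diffeomorphisms from
$(-3,3)^d$ onto open subsets of a fixed bounded set, with a common Lipschitz constant. There
is $C$ such that
\[
\int_{[-1,1]^d}\osc(U\circ\Psi_a)(z,\rho)\,\de z\le C\rho
\qquad\text{for all $a$ and all }\rho\in(0,1].
\]
\end{theorem}

\begin{proof}
Let $M$ bound $U$ on the bounded set, and put $\Theta_a=\Psi_a^{-1}(\Theta)$. In case (b), the
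oscillation is at most $C\rho$ if $B(z,\rho)$ misses $\Theta_a$, and at most $2M$ otherwise.
Lemma~\ref{lem:tube} gives the claim.

In case (a), we may treat each component of $U$ separately, so let $m=1$. Let $u_a$ be the
value of $U\circ\Psi_a$ off $\Theta_a$. The sets
$S_{a,c}=\Theta_a\cup\partial\{u_a>c\}$ form a definable family of null sets. If $B(z,\rho)$
misses $S_{a,c}$, then either $u_a>c$ on the whole ball or $u_a\le c$ on the whole ball.
Consequently
\[
\osc(U\circ\Psi_a)(z,\rho)\le\int_{-M}^M\mathbf 1\{B(z,\rho)\cap S_{a,c}\ne\emptyset\}\,\de c .
\]
Integrate in $z$ and apply Lemma~\ref{lem:tube}.
\end{proof}

\begin{remark}
No bound on $\Psi_a^{-1}$ is required, so the estimate survives magnification at different
rates in different directions. It takes the place of the piecewise Lipschitz property used
in \cite{DKM}. That property can fail for definable conservative fields, as the derivative of
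$|x|^{3/2}$ shows.
\end{remark}

\section{Existence and Uniqueness for the Hypoelliptic Inclusion}\label{sec:exist}

Let $V_0$ and the columns $V_1,\dots,V_m$ of $\Sigma$ be smooth maps $\R^{1+n}\to\R^n$. On
space-time $\R^d$, $d=1+n$, consider
\[
A_0=\partial_t+V_0,\qquad A_i=V_i\quad(1\le i\le m),\qquad
\mathcal L=A_0+\tfrac12\sum_{i=1}^mA_i^2 .
\]
Vector fields are \emph{bracket generating} if they and their iterated brackets span the
tangent space at each point. The parabolic H\"ormander condition is
\begin{equation}\tag{H}
A_0,A_1,\dots,A_m\ \text{are bracket generating on }\R^d .
\end{equation}

Filtrations satisfy the usual conditions. A \emph{solution} of \eqref{eq:sdi} is a continuous
adapted process $X$, defined up to its explosion time, such that
\[
\de X_t=\bigl(V_0(t,X_t)+\Sigma(t,X_t)u_t\bigr)\de t+\Sigma(t,X_t)\circ\de B_t
\]
for a progressive process $u$, its \emph{control}, with $u_t\in U(t,X_t)$ for almost every
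$t$. It is \emph{strong} if $X$ is adapted to the completed filtration of $B$.

\subsection{Graded coordinates and occupation times}

We use two known results. Give $A_0$ the degree $d_0=2$, and $A_1,\dots,A_m$ the degree
$d_i=1$.

\begin{theorem}[Graded approximation, \cite{BS}; cf.\ \cite{Bel}]\label{thm:graded}
Let $A_0,\dots,A_m$ be smooth and bracket generating near a point of $\R^d$. There are local
coordinates $z$ centred at that point and polynomial in the original coordinates, and positive
integer weights $w_1,\dots,w_d$, with the following properties. Put
$\Delta_\eps z=(\eps^{w_j}z_j)_j$.
\begin{enumerate}
\item[(i)] At the origin, the coordinate vectors of weight one span the same space as
$A_1,\dots,A_m$.
\item[(ii)] The fields $A_i^\eps(z)=\eps^{d_i}\Delta_\eps^{-1}A_i(\Delta_\eps z)$ extend
smoothly in $(z,\eps)$ to $\eps=0$, and $A^0_0,\dots,A^0_m$ are bracket generating on $\R^d$.
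\end{enumerate}
\end{theorem}

\begin{theorem}[H\"ormander \cite{Hor}; for parameters, {\cite[Appendix B]{CHT}}]
\label{thm:hypo}
Let $P_\eps=\sum_{i\ge1}(Y_i^\eps)^2+Y_0^\eps+c^\eps$ have coefficients smooth in
$(z,\eps)\in\Omega\times[0,\eps_0]$, with $\Omega\subset\R^d$ open. Suppose that the fields
$Y^\eps_0,Y^\eps_1,\dots$ are bracket generating for each $\eps$. For each compact
$K\subset\Omega$ there is $C$, independent of $\eps$, such that any finite measure $\mu$ with
$P_\eps\mu=0$ in $\Omega$ has a smooth density bounded on $K$ by $C|\mu|(\Omega)$.
\end{theorem}

This is the local subelliptic estimate, whose constants are uniform in $\eps$, iterated from
$H^{-d}$ to $H^d$. The adjoint of an operator of this form is again of this form, and
satisfies the same bracket condition.

Assume (H), and fix a starting point, with initial time $0$ for convenience. Take the
coordinates of Theorem~\ref{thm:graded} on a small ball around it. Put
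$Q_\eps=\Delta_\eps(-1,1)^d$, and choose $\eps_0\le1$ so that $\overline Q_{3\eps_0}$ lies in
the chart. Let $Z$ be the $\mathcal L$-diffusion in these coordinates, started at the origin,
and let $T_\eps>0$ be its exit time from $Q_\eps$.

The time function satisfies $A_it=0$ for $i\ge1$. By (i), its Taylor expansion in $z$ has no
linear term of weight one, so $|t|\le C_0\eps^2$ on $Q_\eps$. Therefore
\begin{equation}\label{eq:exit}
T_\eps\le C_0\eps^2\qquad(\eps\le2\eps_0).
\end{equation}

\begin{lemma}\label{lem:occ}
There is $C$ such that, for all $\eps\le\eps_0$ and all Borel functions $\omega\ge0$,
\[
\E\int_{T_{\eps/2}}^{T_\eps}\omega(\Delta_\eps^{-1}Z_t)\,\de t
\le C\eps^2\int_{Q_1}\omega(z)\,\de z .
\]
\end{lemma}

\begin{proof}
The process $s\mapsto\Delta_\eps^{-1}Z_{\eps^2s}$ has generator
$\mathcal L_\eps=A_0^\eps+\frac12\sum_{i\ge1}(A_i^\eps)^2$. For $a\in\{\frac12,1,2\}$, let
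$G_a$ be its expected occupation measure before leaving $Q_a$. By \eqref{eq:exit}, the mass of
$G_a$ is at most $4C_0$. By It\^o's formula, $\mathcal L_\eps^*G_a=-\delta_0$ in $Q_a$.

We must bound the density of $G=G_1-G_{1/2}$. The poles cancel, so $\mathcal L_\eps^*G=0$ in
$Q_{1/2}$, and Theorem~\ref{thm:hypo} gives a bound on $\overline Q_{1/4}$. On
$\overline Q_1\setminus Q_{1/4}$, use $0\le G\le G_2$ and apply the same theorem to $G_2$ in
$Q_2\setminus\{0\}$.
\end{proof}

\subsection{Pathwise uniqueness}

The idea is as follows. As long as the controls of two solutions differ by at most $\delta$ in
$L^1$, the solutions are close. Theorem~\ref{thm:osc} then shows that over a short time the
controls differ, on average, by only a small multiple of $\delta$. So the difference is
unlikely to reach $\delta$, and the bound on this probability does not depend on $\delta$.

\begin{proposition}\label{prop:local}
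Assume \textup{(H)} and let $U$ be admissible. Two solutions of \eqref{eq:sdi} with the same
Brownian motion and the same deterministic starting point agree, almost surely, on an initial
interval of positive random length.
\end{proposition}

\begin{proof}
Write the two space-time processes as $Z,Z'$ in the chart, with controls $u,u'$. Freeze each
process when it leaves the chart, and set its control to zero from then on. The controls are
then bounded by some $M$. By Girsanov's theorem, $W=B+\int u\,\de t$ is a Brownian motion under
an equivalent measure $\Q$, under which we work. With $h=u'-u$, inside the chart,
\begin{align*}
\de Z&=A_0(Z)\,\de t+\sum_{i\ge1}A_i(Z)\circ\de W^i,\\
\de Z'&=A_0(Z')\,\de t+\sum_{i\ge1}A_i(Z')\circ\de W^i+\sum_{i\ge1}A_i(Z')h^i\,\de t .
\end{align*}
In particular, Lemma~\ref{lem:occ} applies to $Z$. Set $H_t=\int_0^t|h_s|\,\de s$ and
$S_\delta=\inf\{t:H_t\ge\delta\}$.

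We first claim that, for all $\eps\le\eps_0$ and $\delta>0$,
\begin{equation}\label{eq:stab}
\E\sup_{t\le T_\eps\wedge S_\delta}\Bigl(1\wedge|\Delta_\eps^{-1}(Z'_t-Z_t)|^2\Bigr)
\le C\,\frac{\delta^2}{\eps^2}.
\end{equation}
Indeed, rescale space by $\Delta_\eps^{-1}$ and time by $\eps^{-2}$, and stop also when the
rescaled distance reaches $1$. Both processes then stay in $[-2,2]^d$, and the time horizon is
at most $C_0$. By Theorem~\ref{thm:graded}(ii), their It\^o coefficients are bounded and
Lipschitz on this cube, uniformly in $\eps$. The term containing $h$ has total variation at
most $C\delta/\eps$, because $\Delta_\eps^{-1}A_i\circ\Delta_\eps=\eps^{-1}A_i^\eps$ for
$i\ge1$. The inequalities of Doob and Gronwall give \eqref{eq:stab}.

Now fix $r\le\eps_0$, and for $k\ge0$ put
\[
\eps_k=2^{-k}r,\qquad \rho_k=\delta\,\eps_k^{-3/2}.
\]
Let $\mathcal B$ be the event that $|\Delta_{\eps_k}^{-1}(Z'_t-Z_t)|\ge\rho_k$ for some $k$
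with $\rho_k<1$ and some $t\le T_{\eps_k}\wedge S_\delta$. By \eqref{eq:stab},
\[
\Q(\mathcal B)\le C\sum_k\frac{\delta^2}{\eps_k^2\rho_k^2}=C\sum_k\eps_k\le Cr .
\]

Let $\Psi_\eps$ be $\Delta_\eps$ followed by the inverse of the chart. This is a semialgebraic,
uniformly Lipschitz family. Define $\omega_k=\osc(U\circ\Psi_{\eps_k})(\cdot,\rho_k)$ if
$\rho_k<1$, and $\omega_k=2M$ otherwise. In either case $\int_{Q_1}\omega_k\le C\rho_k$, by
Theorem~\ref{thm:osc}. Since $T_{\eps_k}\downarrow0$, outside $\mathcal B$ we have
\[
H_{T_r\wedge S_\delta}\le
J:=\sum_{k\ge0}\int_{T_{\eps_{k+1}}}^{T_{\eps_k}}\omega_k(\Delta_{\eps_k}^{-1}Z_t)\,\de t .
\]
Lemma~\ref{lem:occ} gives $\E J\le C\sum_k\eps_k^2\rho_k\le C\delta\sqrt r$. Hence
\[
\Q(S_\delta\le T_r)\le\Q(\mathcal B)+\Q(J\ge\delta)\le C\sqrt r ,
\]
with $C$ independent of $\delta$ and $r$. Letting $\delta\downarrow0$ yields
$\Q(H_{T_r}>0)\le C\sqrt r$.

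On $\{H_{T_r}=0\}$ we have $S_\delta>T_r$ for all $\delta$. Thus \eqref{eq:stab}, with $\eps=r$
and $\delta\downarrow0$, shows that $Z=Z'$ on $[0,T_r]$ almost surely on this event. Finally,
let $r\downarrow0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $V_0,\dots,V_m$ be smooth and satisfy \textup{(H)}, and let
$U:\R^{1+n}\rightrightarrows\R^m$ be admissible. From every initial point, \eqref{eq:sdi} has a
strong solution up to explosion, and pathwise uniqueness holds. Almost surely
$(t,X_t)\notin\Theta$ for almost every $t$, so the solution does not depend on the values of
$U$ on $\Theta$.
\end{theorem}

\begin{proof}
It suffices to consider solutions stopped on leaving a ball $O\subset\R^d$, and then to let
the ball increase. For any bounded control, Girsanov's theorem shows that the law of the
stopped process $(t,X_t)$ is equivalent to that of the stopped $\mathcal L$-diffusion. The
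expected occupation measure of the latter in $O$ has a smooth density away from the starting
point, by Theorem~\ref{thm:hypo}. It has no atom at that point, because time increases. So the
process spends zero time in $\Theta$.

It follows that \eqref{eq:sdi} has the same solutions as the equation with the Borel feedback
equal to $U$ off $\Theta$ and to $0$ on $\Theta$. Girsanov's theorem gives a weak solution of
this equation.

Let $X,X'$ be two solutions with the same initial point and Brownian motion, and let
$\tau=\inf\{t:X_t\ne X'_t\}$. Suppose that, with positive probability, $\tau$ precedes the exit
from $O$. On this event, take a regular conditional law of
$(X_{\tau+\cdot},X'_{\tau+\cdot},B_{\tau+\cdot}-B_\tau)$ given $\mathcal F_\tau$. Almost surely
it is the law of two solutions with a common Brownian motion and the deterministic starting
point $(\tau,X_\tau)$. By Proposition~\ref{prop:local}, they agree for a positive time. This
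contradicts the definition of $\tau$. Thus pathwise uniqueness holds, and the Yamada--Watanabe
theorem \cite[Theorem IV.1.1]{IW} provides a strong solution.
\end{proof}

\begin{corollary}\label{cor:an}
Let $V_0,\dots,V_m$ be real analytic. Let $U$ be single-valued, locally bounded, and definable
in an o-minimal structure containing the restricted analytic functions. Then strong existence
up to explosion and pathwise uniqueness hold for \eqref{eq:sdi} without \textup{(H)}.
\end{corollary}

\begin{proof}
Since $U$ is single-valued, only Proposition~\ref{prop:local} needs a new argument. By Nagano's
theorem \cite{Nag}, the starting point lies on a local analytic submanifold $\mathcal M$ to
which all the $A_i$ are tangent, and on which they are bracket generating. Once its control is
given, a solution satisfies an equation with locally Lipschitz coefficients, which can be
solved inside $\mathcal M$. So every solution initially stays on $\mathcal M$.

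An analytic parametrization of $\mathcal M$ by a small cube is definable. The pullback of $U$,
extended by zero, is therefore admissible. The proof of Proposition~\ref{prop:local} now applies
on $\mathcal M$. It used only admissibility, the bracket condition, and a smooth function $t$
with $A_0t=1$ and $A_it=0$ for $i\ge1$.
\end{proof}

\begin{example}
The requirement that $U$ act along the noise cannot simply be dropped. Consider
\[
\de q=p\,\de t,\qquad \de p=(\operatorname{sgn}q+y)\,\de t,\qquad \de y=\de B,
\]
started at the origin. Its smooth part satisfies (H). The two processes
$q_t^\pm=\pm t^2/2+\int_0^t(t-s)B_s\,\de s$ have signs $\pm$ for small $t>0$, so both give local
solutions.
\end{example}

\section{The Underdamped Langevin Inclusion}\label{sec:kin}

\subsection{Tame Potentials}

For \eqref{eq:kin}, the brackets $[\partial_{p_i},A_0]=\partial_{q_i}-\gamma\partial_{p_i}$ give
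(H). In this case uniqueness also holds among solutions that are not adapted.

\begin{theorem}\label{thm:kin}
Let $F$ be a definable conservative field for a potential $f$ that is bounded below. For every
$(q_0,p_0)$, the inclusion \eqref{eq:kin} has a unique global strong solution, which depends on
$F$ only through $f$. Moreover, for almost every Brownian path, this is the only solution from
$(q_0,p_0)$ of the integral form of \eqref{eq:kin} with that path.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives the solution up to explosion. It depends only on $f$, because
$F=\{\nabla f\}$ off a definable null set. Put $\mathcal E_t=\frac12|p_t|^2+f(q_t)-\inf f$.
The curve $q$ is $C^1$, so conservativity and It\^o's formula give
\[
\de\mathcal E_t=(n\sigma-\gamma|p_t|^2)\,\de t+\sqrt{2\sigma}\,\langle p_t,\de B_t\rangle .
\]
Thus $\mathcal E_t+n\sigma(T-t)$ is a nonnegative local supermartingale for $t\le T$. It
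follows that $p$, and hence $q$, is almost surely bounded on bounded intervals.

For the last statement, localization allows us to work on $[0,T]$ and to replace $F$ by $\{0\}$
outside a ball. The new field is still admissible. Under an equivalent measure $\Q$, the strong
solution solves the equation with no force. Then $q_s$ is Gaussian, with mean $q_0+O(s)$ and
scalar covariance comparable to $s^3$.

By Theorem~\ref{thm:osc} for affine maps, the average of $\osc F(\cdot,\rho)$ over any cube of
side $2s^{3/2}$ is at most $C\rho s^{-3/2}$. (For $\rho>s^{3/2}$ this is trivial.) Summing over
a grid of such cubes against the Gaussian density gives
$\E_\Q\osc F(q_s,\rho)\le C\rho s^{-3/2}$. Define
\[
K_\delta(t)=\frac1\delta\int_0^t\osc F(q_s,2\delta s)\,\de s,\qquad
K(t)=\liminf_{j\to\infty}K_{2^{-j}}(t).
\]
Fatou's lemma gives $\E_\Q K(t)\le C\sqrt t$. Since $K$ is nondecreasing, almost surely
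$K(T)<\infty$ and $K(0+)=0$. Fix a path with these properties.

Let $\tilde q$ be the position of another solution with this path. Suppose that
$D=\tilde q-q$ first leaves zero at a time $\tau<T$. We have
\[
\dot D_t=-\gamma D_t-\int_0^t(\tilde v_s-v_s)\,\de s,\qquad
\tilde v_s\in F(\tilde q_s),\quad v_s\in F(q_s),
\]
and in particular $D_t=O(t^2)$. For small $\delta$, there is therefore a first positive time
$t_\delta$ with $|D_{t_\delta}|=\delta t_\delta$, and $t_\delta\downarrow\tau$ as
$\delta\downarrow0$. On $[0,t_\delta]$ we have
$|\dot D|\le\delta(\gamma t_\delta+K_\delta(t_\delta))$. Integrate over $[\tau,t_\delta]$,
divide by $\delta t_\delta$, and let $\delta=2^{-j}\to0$. This gives
\[
1\le(1-\tau/t)\bigl(\gamma t+K(t)\bigr)\qquad\text{for every }t\in(\tau,T].
\]
As $t\downarrow\tau$, the first factor tends to zero if $\tau>0$, and the second does if
$\tau=0$. Both factors are bounded, so this is a contradiction.
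\end{proof}

\subsection{A Stratifiable Potential Without a Strong Solution}

The chain rule for subgradients needs only a Whitney stratification of the potential. For
strong solvability this is not enough. The potential below has a conservative gradient and a
stratification with two strata.

\begin{theorem}\label{thm:counter}
Let $\gamma\ge0$, $\sigma>0$ and $0<\alpha<1/2$. There is a compactly supported
$f\in C^{1,\alpha}(\R^2)$, smooth on $\R^2\setminus\{0\}$, such that \eqref{eq:kin} with
$F=\{\nabla f\}$ and $(q_0,p_0)=(0,e_1)$ has a weak solution, unique in law, but no strong
solution. Pathwise uniqueness fails.
\end{theorem}

\begin{proof}
We place thin layers of bumps with random signs in front of the particle. Each layer will turn
a separation at its own scale into a separation at the scale of the next.

\emph{Step 1: the potential.} Put $L=20/(1-2\alpha)$ and
\[
a_k=2^{-k},\qquad \ell_k=a_k^L,\qquad N_k=\lceil\ell_k^{-2\alpha}a_k^{-4}\rceil,\qquad
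x_{ki}=a_k+i\ell_k\quad(0\le i<N_k).
\]
Choose $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. Choose
$\psi\in C_c^\infty(-2,2)$ with $\psi(y)=y$ on $[-1,1]$. For integers $|j|\le a_k/\ell_k$, let
\[
\phi_{kij}(x,y)=\ell_k^{1+\alpha}\,\chi\Bigl(\frac{x-x_{ki}}{\ell_k}\Bigr)
\psi\Bigl(\frac y{\ell_k}-j\Bigr),\qquad
f=\sum_{k>k_0}\sum_{i,j}\xi_{kij}\,\phi_{kij}.
\]
Here the $\xi_{kij}$ are independent uniform signs, independent of $B$, and $k_0$ is large. We
call $k$ the \emph{layer} and $i$ the \emph{column}.

Layer $k$ has width $N_k\ell_k\le2a_k^6$, so the layers are disjoint and accumulate only at the
origin. At most four bumps overlap, so on layer $k$
\[
|\nabla f|\le C\ell_k^\alpha,\qquad |\nabla^2f|\le C\ell_k^{\alpha-1}.
\]
Thus $f$ has the stated regularity for every choice of signs. Let $f^K$ be the sum over
$k_0<k\le K$. It is smooth, and $\nabla f^K\to\nabla f$ uniformly.

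\emph{Step 2: two particles.} Start two particles at $0$ and $10\ell_Ke_2$, with velocity $e_1$
and the same Brownian motion. Primes will refer to the second particle. In a potential $g$ made
of finitely many of the signed bumps, a particle follows
\[
q_t=q_0+\zeta_t-\int_0^t\kappa(t-s)\nabla g(q_s)\,\de s,\qquad
\kappa(t)=\int_0^te^{-\gamma s}\,\de s,
\]
where $\zeta$ is the force-free position.

Let $T=4a_{k_0}$. For large $k_0$, with probability at least $1/2$, the velocity $\dot\zeta$ has
$\frac13$-H\"older seminorm at most $1$ on $[0,T]$. Fix such a Brownian path. Until Step 5,
probabilities refer to the signs, and constants do not depend on $k$, $K$, $k_0$ or the path.

For large $k_0$, the following hold on $[0,T]$. We have $t/2\le\kappa(t)\le t$. Every velocity
$\dot q$ has $\frac13$-H\"older seminorm at most $2$, so
$|\dot q-e_1|\le\theta:=2T^{1/3}$, which is as small as we wish. Each trajectory is thus a
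graph $y=Y(x)$ over $[0,3a_{k_0}]$, with slope at most $2\theta$. It meets the layers in
decreasing order of $k$.

For $k_0\le k\le K$, consider the two graphs in the potential made of layers $k+1,\dots,K$. Say
that level $k$ is \emph{split} if $|Y(x_{ki})-Y'(x_{ki})|\ge10\ell_k$ for at least half of the
indices $i$. Level $K$ is split, because its two graphs are vertical translates.

We claim the following for $k_0<k\le K$. Condition on the layers of index greater than $k$, and
suppose that level $k$ is split. After layer $k$ is added, the graphs satisfy
\begin{equation}\label{eq:claim}
\mathbb P\bigl(|Y(x)-Y'(x)|<10\ell_{k-1}\bigr)\le Ca_k
\qquad\text{for each }x\in[2a_k,3a_k].
\end{equation}

\emph{Step 3: linearization in the signs.} Drop the index $k$. Put $w=N\ell\le2a^6$ and
$\lambda=\sqrt N\ell^{1+\alpha}$, so that $\ell a^{-2}\le\lambda\le2\ell a^{-2}$. We treat the
first particle; the second is identical. Let $q^i$, with graph $Y^i$, be its path when columns
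$0,\dots,i-1$ of the layer have been added. For a path $r$, set
\[
I_i[r](t)=-\sum_j\xi_{ij}\int_0^t\kappa(t-s)\nabla\phi_{ij}(r_s)\,\de s .
\]
Each of our paths spends time at most $2\ell$ in a column. For two of them, $r$ and $\bar r$,
it follows that
\begin{equation}\label{eq:I}
\|I_i[r]\|_{C^1}\le C\ell^{1+\alpha},\qquad
\|I_i[r]-I_i[\bar r]\|_{C^1}\le C\ell^\alpha\sup|r-\bar r|,
\end{equation}
where the supremum is over the times at which one of them is in column $i$.

The paths $q^i$ and $q^{i+1}$ agree until they enter column $i$, and by then they have passed
all earlier bumps. Hence $q^{i+1}-q^i=I_i[q^{i+1}]$. This is $O(\ell^{2+\alpha})$ while either
path is in the column, so \eqref{eq:I} gives
\[
q^{i+1}-q^i=I_i[q^i]+O(\ell^{2+2\alpha})\quad\text{in }C^1[0,T].
\]
The errors sum to $O(\lambda^2)$. The path $q^i$ depends only on the columns before $i$, so both
$I_i[q^i]$ and $I_i[q^i]-I_i[q^0]$ are martingale differences in $i$.

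Write $\|\cdot\|_2$ for the $L^2$ norm in the signs. Orthogonality of the first sequence gives
\begin{equation}\label{eq:dev}
\|q^i_t-q^0_t\|_2+\|\dot q^i_t-\dot q^0_t\|_2\le C\lambda\qquad(i\le N,\ t\le T).
\end{equation}
All the $q^i$ agree until they enter the layer, and they cross it within the next $2w$ units of
time. Integrating the velocity bound, the supremum of $|q^i-q^0|$ over this interval has $L^2$
norm at most $Cw\lambda$. Orthogonality of the second sequence and \eqref{eq:I} now give
\begin{equation}\label{eq:lin}
\Bigl\|q^N_t-q^0_t-\sum_{i<N}I_i[q^0](t)\Bigr\|_2
\le C\bigl(\sqrt N\,\ell^\alpha w\lambda+\lambda^2\bigr)\le C\ell a^2 .
\end{equation}

Fix $x\in[2a,3a]$. Let $t_*$ be the time at which $q^0$ has abscissa $x$, and let
$\nu=(\nu_1,1)$ be orthogonal to $\dot q^0_{t_*}$. Neither depends on the signs of this layer,
and $|\nu_1|\le2\theta$. Put $D=q^N-q^0$. The path $q^N$ has abscissa $x$ at a time $\bar t$
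with $|\bar t-t_*|\le2|D_{t_*}|$, and
\[
Y^N(x)-Y^0(x)=\nu\cdot D_{t_*}+\int_{t_*}^{\bar t}\nu\cdot\dot q^N_s\,\de s .
\]
The integral is at most $C|D_{t_*}|\bigl(|D_{t_*}|^{1/3}+|\dot D_{t_*}|\bigr)$ in modulus. By
\eqref{eq:dev}, outside an event of probability $Ca^2$ we have
$|D_{t_*}|+|\dot D_{t_*}|\le\ell a^{-3}$. The integral is then
$O(\ell^{4/3}a^{-4})=O(\ell)$. Apply also \eqref{eq:lin} and Chebyshev's inequality. Outside an
event of probability $Ca^2$, we obtain
\begin{equation}\label{eq:rad}
Y^N(x)=Y^0(x)+\sum_{i,j}c_{ij}\xi_{ij}+O(\ell),\qquad
c_{ij}=-\int_0^{t_*}\kappa(t_*-s)\,\nu\cdot\nabla\phi_{ij}(q^0_s)\,\de s .
\end{equation}

\emph{Step 4: anti-concentration.} Take a column $i$ at which the two unperturbed graphs are at
least $10\ell$ apart. Let $j$ be an integer nearest to $Y^0(x_i)/\ell$; it is in the allowed
range because $|Y^0(x_i)|\le a/2$. The second particle misses this bump, so $c'_{ij}=0$. The
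first stays in the region where $\psi$ is linear, so along it
$\nu\cdot\nabla\phi_{ij}=\ell^\alpha(\chi+\nu_1\chi'\psi)$, with $|\psi|\le1$. During the
crossing, $a/4\le\kappa(t_*-s)\le3a$. If $\theta$ is small enough in terms of $\chi$, it
follows that
\[
|c_{ij}-c'_{ij}|\ge\tfrac18\,a\ell^{1+\alpha}.
\]

There are at least $N/2$ such coefficients. We use the Littlewood--Offord inequality of
Erd\H os \cite{Erd}: a sum with independent uniform signs, having at least $N'$ coefficients of
modulus at least $b$, lies in a given interval of length $b$ with probability at most
$C/\sqrt{N'}$. Subtract the two versions of \eqref{eq:rad}, and recall that
$\ell_{k-1}=2^L\ell$. The probability in \eqref{eq:claim} is then at most
\[
Ca^2+\frac{C\ell}{a\ell^{1+\alpha}\sqrt N}=Ca^2+\frac{C\ell}{a\lambda}\le Ca .
\]
This proves the claim.

\emph{Step 5: conclusion.} All the points $x_{k-1,i}$ lie in $[2a_k,3a_k]$. By
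\eqref{eq:claim} and Markov's inequality, if level $k$ is split, then level $k-1$ fails to be
split with conditional probability at most $2Ca_k$. Choose $k_0$ so large that these bounds sum
to at most $1/2$. If level $k_0$ is split, the two particles in the potential $f^K$ satisfy
\begin{equation}\label{eq:sep}
\sup_{t\le T}|q_t-q'_t|\ge\ell_{k_0}.
\end{equation}
So \eqref{eq:sep} has probability at least $1/4$ jointly in the signs and the noise, for every
$K$. By the reverse Fatou lemma, there is a fixed choice of signs for which its probability in
the noise is at least $1/5$ for infinitely many $K$. This choice defines $f$.

The forces are uniformly bounded, so the joint laws of $(q,p,q',p',B)$ are tight. Take a limit
point along these $K$. Since $\nabla f^K\to\nabla f$ uniformly and $\nabla f$ is continuous, it
consists of two solutions for $f$ from $(0,e_1)$, driven by one Brownian motion in their joint
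filtration. The event \eqref{eq:sep} is closed, so they differ with probability at least $1/5$.

By Girsanov's theorem, the solution is unique in law. The equation expresses $B$ as a function
of $(q,p)$, so the joint law of $(q,p,B)$ is unique too. If one solution were a measurable
function of $B$, every solution would be that same function of $B$. This contradicts the
previous paragraph.
\end{proof}

\section{Numerical Approximation}\label{sec:num}

With step $h$ and $t_k=kh$, the subgradient Euler scheme for \eqref{eq:kin} starts at
$(q_0,p_0)$ and reads
\[
\tilde q_{k+1}=\tilde q_k+h\tilde p_k,\qquad
\tilde p_{k+1}=\tilde p_k-h(\gamma\tilde p_k+\tilde v_k)+\sqrt{2\sigma}\,(B_{t_{k+1}}-B_{t_k}),
\]
with any measurable choice of $\tilde v_k\in F(\tilde q_k)$. For scalar overdamped equations, a
jump in the drift can limit every method based on a fixed grid to order $3/4$ in $L^p$
\cite{MY}. With momentum, the order of the smooth case persists, in probability.

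\begin{theorem}\label{thm:euler}
In the setting of Theorem~\ref{thm:kin}, suppose that $F$ is single-valued and Lipschitz near
$q_0$, as it is for all $q_0$ outside a closed definable null set. For every $T$, the random
variables
\[
\frac1h\max_{t_k\le T}\bigl(|\tilde q_k-q_{t_k}|+|\tilde p_k-p_{t_k}|\bigr)
\]
are bounded in probability as $h\to0$.
\end{theorem}

\begin{proof}
Cut $F$ off outside a large ball. This changes neither the solution nor the scheme as long as
both positions stay in the ball, so it suffices to treat the truncated field. Let $\Q$ be as in
the proof of Theorem~\ref{thm:kin}. Boundedness in probability is the same under equivalent
measures.

Outside any fixed neighbourhood of $q_0$, the $\Q$-density of $q_s$ is bounded uniformly in
$s\le T$. Near $q_0$, the field is Lipschitz. Theorem~\ref{thm:osc} therefore gives
\[
\sup_{\delta>0}\E_\Q\Gamma_\delta<\infty,\qquad\text{where }
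\Gamma_\delta:=1+2\gamma+\frac1\delta\int_0^T\osc F(q_s,3\delta)\,\de s .
\]

Write $k(s)=\lfloor s/h\rfloor$, and define
\[
y(t)=\int_0^t\bigl(\tilde p_{k(s)}-p_{t_{k(s)}}\bigr)\de s,\qquad
R_k=\int_0^{t_k}\bigl(p_s-p_{t_{k(s)}}\bigr)\de s .
\]
With $v_s\in F(q_s)$ the selection of the exact solution,
\[
\tilde q_k-q_{t_k}=y(t_k)-R_k,\qquad
\tilde p_k-p_{t_k}=-\gamma(\tilde q_k-q_{t_k})-\int_0^{t_k}(\tilde v_{k(s)}-v_s)\,\de s .
\]
The drift contributes $O(h(1+\sup|p|))$ to $R_k$. The noise contributes a sum of independent
centred vectors, each of variance $O(h^3)$. By Doob's inequality, the event
\[
\Omega_\Lambda=\Bigl\{\max_k|R_k|+h\sup_{s\le T}|p_s|\le\Lambda h\Bigr\}
\]
has probability tending to one as $\Lambda\to\infty$, uniformly in $h$.

On $\Omega_\Lambda$, let $\delta\ge\Lambda h$, and suppose that $|y|\le\delta$ on $[0,t_k]$.
Then $|\tilde q_{k(s)}-q_s|\le2\delta$ for $s\le t_k$, and so
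\begin{equation}\label{eq:vel}
|\tilde p_k-p_{t_k}|\le\delta\,\Gamma_\delta .
\end{equation}
Hence the running maximum of $|y|$ needs time at least $1/(2\Gamma_\delta)$ to grow from
$\delta/2$ to $\delta$. Put $\delta_j=2^j\Lambda h$. If $|y|$ reaches $\delta_N$ by time $T$, the
Cauchy--Schwarz inequality gives
\[
T\ge\sum_{j=1}^N\frac1{2\Gamma_{\delta_j}}\ge\frac{N^2}{2\sum_{j=1}^N\Gamma_{\delta_j}} .
\]
By Markov's inequality, this has $\Q$-probability at most $C/N$.

Otherwise the position error is at most $2\delta_N$, and by \eqref{eq:vel} the velocity error is
at most $\delta_N\Gamma_{\delta_N}$. Choose $\Lambda$ and $N$ large, and apply Markov's
inequality to $\Gamma_{\delta_N}$.
\end{proof}

The order is exact even for $F=\{0\}$ and $\gamma=0$. In that case the position error is
$-R_k$, whose coordinates are Gaussian with variance $2\sigma t_kh^2/3$.

\section{Discussion and Implications}\label{sec:conc}

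For the overdamped equation, strong solvability holds for every bounded measurable drift, so
it does not depend on the geometry of the loss. With momentum it does. Every tame potential
in Theorem~\ref{thm:kin} gives a trajectory determined by the noise, whatever values automatic
differentiation assigns at the kinks. A stratifiable potential with a continuous gradient need
not. The property that separates the two cases is the oscillation bound of
Theorem~\ref{thm:osc}. Since Theorem~\ref{thm:main} allows nonlinear dynamics, it also covers
the thermostatted sampler of \cite{Ding}, in which the friction is driven by the kinetic energy.

We leave two questions open. The null set of Brownian paths in Theorem~\ref{thm:kin} depends on
the initial point, and we do not know whether it can be chosen independently of that point, as
the existence of a unique flow would require. Also, Theorem~\ref{thm:euler} gives no bound on
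moments of the error. Both questions seem to call for an analysis of the rare trajectories that
almost graze the exceptional set several times.

\end{document}
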